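# Nonemptiness and boundedness of the efficient set in convex vector optimization: characterizations in terms of the data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize when the efficient set of a continuous convex vector optimization problem in $\mathbb R^n$, ordered by an arbitrary closed convex cone in $\mathbb R^m$, is nonempty and bounded. There must be no common recession direction, and one ball must contain a minimizer of every linear scalarization built from at most $n$ generators of the polar cone. The number $n$ cannot be lowered. For polyhedral cones and a class of data that we call liftable, which includes convex polynomial objectives and constraints, the second requirement reduces to the boundedness from below of each objective. Neither polyhedrality nor liftability can be relaxed, in a sense made precise. For convex polynomials on a polyhedron and a polyhedral cone, the question is decided by linear programming. A partial extension to semistrictly quasiconvex objectives is also given.

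**Key words.** convex vector optimization, efficiency, proper efficiency, linear scalarization, asymptotic cones and functions, convex polynomials

**Mathematics subject classification.** 90C25, 90C26, 90C29, 52A20

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, let $P\subsetneq\mathbb R^m$ be a closed convex cone, and let $F:K\to\mathbb R^m$ be continuous. Put $l(P)\doteq P\cap(-P)$. A point $\bar x\in K$ is called

- *efficient* if $F(x)-F(\bar x)\notin -P\setminus l(P)$ for all $x\in K$;
- *weakly efficient* (when $\operatorname{int}P\ne\emptyset$) if $F(x)-F(\bar x)\notin-\operatorname{int}P$ for all $x\in K$;
- *properly efficient* if $\overline{\operatorname{cone}}(F(K)-F(\bar x)+P)\cap(-P)=\{0\}$.

The corresponding sets are $E$, $E_W$ and $E_{\rm pr}$. For $q$ in the positive polar cone $P^*$ we write $h_q\doteq\langle q,F(\cdot)\rangle$, and the problem is called *convex* if all these functions are convex. The cone of common recession directions is
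$$R_P\doteq\{v\in K^\infty:\ F(y+\lambda v)-F(y)\in-P\quad\forall\,y\in K,\ \forall\,\lambda>0\}.$$

For convex problems, the compactness of $E_W$ can be read from the data. When $P=\mathbb R^m_+$, this set is nonempty and compact exactly when each objective has a nonempty compact set of minimizers [4]; see [7] for other cones. The set $E$ is harder to handle. Building on Deng [5], Flores-Bazán and Lara [6, Theorem 5.2(a)] treated convex problems in which $P^*$ is pointed and has finitely many extreme directions $q_1,\dots,q_p$. They proved that $E$ is nonempty and bounded if, and only if, $R_P=\{0\}$ and
$$\sup_{x\in E}\ \max_{1\le i\le p}h_{q_i}(x)<+\infty. \tag{1}$$
They also obtained $E^\infty=R_P$ when $E\neq\emptyset$ and (1) holds, and showed that their characterization fails for semistrictly quasiconvex functions. Condition (1), however, is a condition on the unknown set $E$. Later work includes existence criteria for polynomial problems [11, 14], and unboundedness criteria based on the set of weights $q$ for which $h_q$ has a minimizer [9]. That set alone does not determine whether $E$ is bounded (Example 4.5). We know of no earlier characterization for general convex problems that does not refer to the efficient or properly efficient solutions.

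Our first goal is to give one, for every closed convex cone. We prove that, for a convex problem, $E$ is nonempty and bounded if, and only if, $R_P=\{0\}$ and some ball meets $\operatorname{argmin}_Kh_q$ for every nonnegative combination $q$ of at most $n$ generators of $P^*$ (Theorem 4.2). If $P$ is pointed, this is also equivalent to $E_{\rm pr}$ being nonempty and bounded. Deng [5] obtained the latter equivalence for $P=\mathbb R^m_+$ under an additional condition.

Our second goal is to determine when the following much simpler criterion is valid:
$$E\text{ is nonempty and bounded}\iff R_P=\{0\}\ \text{ and }\ \inf_Kh_q>-\infty\quad\forall\,q\in P^*. \tag{2}$$
We prove (2) for polyhedral $P$ and *liftable* convex data (Theorem 5.4). This covers convex polynomial objectives on sets defined by finitely many convex polynomial inequalities. Theorem 5.5 shows that the range of validity is exact in three respects:

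- for the nonnegative orthant, (2) holds for all convex quadratic problems on $K$ precisely when $K$ is liftable;
- on a liftable $K$, a continuous convex function bounded from below can be combined with arbitrary convex quadratics, without losing (2), precisely when it is liftable;
- for every nonpolyhedral cone, (2) fails for a convex quadratic problem in one variable.

Several ideas come from earlier work. The reduction to subfamilies of objectives whose size depends only on $n$ goes back to Ward [18]. Lemma 3.1 is related to the description of Motzkin decomposable sets by support functions [8]. Liftability is a uniform version of Klee's property of having no flat asymptote, and Lemma 5.2 is modelled on his intersection theorem [13, Theorem 4]. That weaker property governs the attainment of infima by convex polynomials [15] (see also [1]), but it is not enough for (2).

Section 2 fixes the notation. Section 3 compares the minimizers of different linear scalarizations, and Section 4 contains the characterization for arbitrary cones. Liftable data are studied in Section 5, and the polynomial and analytic cases in Section 6. Section 7 gives a partial extension to semistrictly quasiconvex objectives.

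## 2 Notation and preliminary facts

We write $B_r$ for the closed Euclidean ball of radius $r$ centered at $0$, and $K_r\doteq K\cap B_r$. For $S\subseteq\mathbb R^m$, $\operatorname{cone}S$ is the convex cone generated by $S$ (including $0$), and $S^*\doteq\{p:\langle q,p\rangle\ge0\ \ \forall q\in S\}$. The symbols ri, rbd and extrd stand for relative interior, relative boundary and set of extreme directions. The indicator function of $C$ is $\delta_C$. The asymptotic cone $C^\infty$ consists of the limits of sequences $t_kx_k$ with $x_k\in C$ and $t_k\downarrow0$. A nonempty set is bounded if, and only if, $C^\infty=\{0\}$.

Each $h_q$ is extended by $+\infty$ outside $K$. For a proper lower semicontinuous (lsc) convex function $h$ and any $x\in\operatorname{dom}h$,
$$h^\infty(v)=\lim_{s\to+\infty}\frac{h(x+sv)-h(x)}s=\sup_{s>0}\frac{h(x+sv)-h(x)}s .$$
The vectors with $h^\infty(v)\le0$ are the *recession directions* of $h$. They form the asymptotic cone of every nonempty level set of $h$. The asymptotic cone of a nonempty intersection of closed convex sets is the intersection of their asymptotic cones [16, Section 8].

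For $z\in K$ put
$$K(z)\doteq\{x\in K:F(x)-F(z)\in-P\}=\{x\in K:h_q(x)\le h_q(z)\ \ \forall q\in P^*\}.$$

**Proposition 2.1.** *The following assertions hold.*

(a) *If $x\in E$, then every $h_q$, $q\in P^*$, is constant on $K(x)$, and $x+R_P\subseteq K(x)\subseteq E$.*

(b) *If $q\in\operatorname{ri}P^*$ and $z\in K$, then $\operatorname{argmin}_Kh_q$ and $\operatorname{argmin}_{K(z)}h_q$ are contained in $E$.*

(c) *If the problem is convex and $\alpha:P^*\to\mathbb R$, then the set $\{x\in K:h_q(x)\le\alpha(q)\ \forall q\in P^*\}$ is either empty or has asymptotic cone $R_P$.*

*Proof.* (a): Every $y\in K(x)$ satisfies $F(y)-F(x)\in l(P)$, and the assertions follow.

(b): If $p\in P\setminus l(P)$, some $q'\in P^*$ has $\langle q',p\rangle>0$. Since $q-\varepsilon q'\in P^*$ for small $\varepsilon>0$, we get $\langle q,p\rangle>0$. Hence $F(y)-F(x)\in-P\setminus l(P)$ implies $h_q(y)<h_q(x)$, and $y\in K(z)$ whenever $x\in K(z)$.

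(c): Both cones equal $\{v:h_q^\infty(v)\le0\ \forall q\in P^*\}$. □

In Sections 3–6 the problem is assumed to be convex.

## 3 Estimates for the minimizers of linear scalarizations

Given $\emptyset\ne S\subseteq P^*$, let $K_S(z)\doteq\{x\in K:h_q(x)\le h_q(z)\ \forall q\in S\}$. With the convention $\operatorname{dist}(0,\emptyset)=+\infty$, define
$$\mu(S)\doteq\sup_{q\in S}\operatorname{dist}(0,\operatorname{argmin}_Kh_q),\qquad \rho(S)\doteq\sup_{z\in K}\operatorname{dist}(0,K_S(z)).$$
Thus $\mu(S)<+\infty$ means that one ball contains a minimizer of each $h_q$, $q\in S$. The sets of minimizers may themselves be unbounded. We denote by $S_n$ the set of nonnegative combinations of at most $n$ elements of $S$.

**Lemma 3.1.** *For $\emptyset\neq S\subseteq P^*$ we have $\rho(S)=\mu(\operatorname{cone}S)=\mu(\overline{\operatorname{cone}}\,S)$.*

*Proof.* Suppose $\rho(S)\le r<+\infty$. For each $z\in K$ there is $x\in K_r$ with $h_q(x)\le h_q(z)$ for all $q\in\overline{\operatorname{cone}}\,S$. Hence $\inf_Kh_q=\min_{K_r}h_q$ for these $q$, that is, $\mu(\overline{\operatorname{cone}}\,S)\le r$.

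Suppose now $\mu(\operatorname{cone}S)\le r<+\infty$. The set $V\doteq F(K_r)+S^*$ is nonempty and closed. It is convex because $h_q$ is convex for $q\in S$. If $F(z)\notin V$ for some $z\in K$, strict separation gives $q\in S^{**}=\overline{\operatorname{cone}}\,S$ with
$$h_q(z)<\min_{K_r}h_q .$$
Both sides are continuous in $q$, so we may take $q\in\operatorname{cone}S$. This contradicts $\mu(\operatorname{cone}S)\le r$. Thus $F(K)\subseteq V$, which says that $\rho(S)\le r$. □

**Lemma 3.2.** *For $\emptyset\neq S\subseteq P^*$,*
$$\rho(S)=\sup\{\rho(I):I\subseteq S,\ 1\le|I|\le n\}, \tag{3}$$
*and consequently $\mu(\overline{\operatorname{cone}}\,S)=\mu(S_n)$. Formula (3) only requires $h_q$ to be quasiconvex for $q\in S$.*

*Proof.* Let $r$ be the right-hand side of (3). Clearly $r\le\rho(S)$, so we may assume $r<+\infty$. Fix $z\in K$, and consider the family formed by $B_r$ and the closed convex sets $K_{\{q\}}(z)$, $q\in S$. Any $n+1$ or fewer members have a common point. Indeed, $z$ is such a point if $B_r$ is not among them, and otherwise the definition of $r$ provides one. By Helly's theorem and the compactness of $B_r$, the whole family has a common point. Hence $\rho(S)\le r$. The consequence follows by applying Lemma 3.1 to $S$ and to each $I$. □

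If $\operatorname{int}P\ne\emptyset$, then $P^*$ is pointed, and we put
$$W\doteq(\operatorname{extrd}P^*)_n\cap\operatorname{rbd}P^* .$$
The next lemma uses the principle that the slopes of a concave function, here $q\mapsto\inf_Kh_q$, are controlled by its slopes at the boundary.

**Lemma 3.3.** *Assume that $\operatorname{int}P\ne\emptyset$, $\dim P^*\ge2$ and $R_P=\{0\}$. If $\mu(W)<+\infty$, then $\mu(P^*)<+\infty$.*

*Proof.* Let $r\doteq\mu(W)$ and $M\doteq\operatorname{span}P^*$. Every nonzero $q\in\operatorname{rbd}P^*$ lies in a proper face $G\subseteq\operatorname{rbd}P^*$. This face is generated by its extreme directions [16, Corollary 18.5.2], and these are extreme in $P^*$. Lemma 3.2 with $S=\operatorname{extrd}G$ gives $\mu(G)\le r$. Therefore $\mu(\operatorname{rbd}P^*)\le r$.

The unit sphere of $M$ is connected, and it meets $P^*$ and $-P^*$ in disjoint nonempty closed sets. So $M\setminus(P^*\cup-P^*)$ is nonempty and open in $M$, and it contains a basis $e_1,\dots,e_k$ of $M$. For $q\in\operatorname{ri}P^*$ and $d\in\{\pm e_1,\dots,\pm e_k\}$, the half-line $q+\mathbb R_+d$ leaves $P^*$. Hence there is $t>0$ with $q+td\in\operatorname{rbd}P^*$.

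Taking $d=\pm e_1$, we see that each $q\in\operatorname{ri}P^*$ is a convex combination of two points of $\operatorname{rbd}P^*$. So all the functions $h_q$, $q\in P^*$, are bounded from below.

Fix $q\in\operatorname{ri}P^*$. For $q'\in P^*$ and small $\varepsilon>0$ we have $q-\varepsilon q'\in P^*$. Thus $h_q\ge\varepsilon h_{q'}+\text{const}$, and $h_q^\infty\ge\varepsilon h_{q'}^\infty$. It follows that every recession direction of $h_q$ lies in $R_P=\{0\}$, so $h_q$ has a minimizer $x$ on $K$.

With $d$ and $t$ as above, let $x'\in K_r$ minimize $h_{q+td}$ on $K$. Adding the inequalities $h_q(x)\le h_q(x')$ and $h_{q+td}(x')\le h_{q+td}(x)$ gives
$$\langle d,F(x)\rangle\ge\langle d,F(x')\rangle\ge\min_{y\in K_r}\langle d,F(y)\rangle .$$
This holds for all $d=\pm e_j$, so the projection of $F(x)$ onto $M$ has norm at most a constant $c$ independent of $q$. Hence $h_{q'}(x)\le c\|q'\|$ for all $q'\in P^*$. By Proposition 2.1(c), $x$ lies in a bounded set independent of $q$. □

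## 4 Characterizations for arbitrary ordering cones

We begin with the asymptotic cone of $E$.

**Lemma 4.1.** *If $\mu(P^*)<+\infty$, then $E\ne\emptyset$, $E^\infty=R_P$, and there is $c$ such that $h_q(x)\le c\|q\|$ for all $x\in E$ and $q\in P^*$.*

*Proof.* Proposition 2.1(b) gives $E\ne\emptyset$. By Lemma 3.1, $r\doteq\rho(P^*)$ is finite. Put $c\doteq\max_{K_r}\|F\|$. For $x\in E$ choose $y\in K(x)\cap B_r$. Proposition 2.1(a) gives $h_q(x)=h_q(y)\le c\|q\|$ for all $q\in P^*$. Hence $E^\infty\subseteq R_P$ by Proposition 2.1(c). The opposite inclusion follows from $E+R_P\subseteq E$. □

**Theorem 4.2.** *Let $P\subsetneq\mathbb R^m$ be any closed convex cone, let the problem be convex, and let $S\subseteq P^*$ satisfy $\overline{\operatorname{cone}}\,S=P^*$. The following statements are equivalent:*

(a) *$E$ is nonempty and bounded;*

(b) *$R_P=\{0\}$ and $\mu(S_n)<+\infty$.*

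*If $\operatorname{int}P\ne\emptyset$ and $\dim P^*\ge2$, they are equivalent to*

(c) *$R_P=\{0\}$ and $\mu(W)<+\infty$.*

*If $P$ is pointed, they are equivalent to*

(d) *$E_{\rm pr}$ is nonempty and bounded.*

*Moreover, $\mu(S_n)<+\infty$ alone implies $E\neq\emptyset$ and $E^\infty=R_P$.*

*Proof.* For pointed $P$ we use the known formula
$$E_{\rm pr}=\bigcup_{q\in\operatorname{int}P^*}\operatorname{argmin}_Kh_q,$$
valid for convex problems (see [3] and [6, Lemma 3.9(c)]).

Assume (a), with $E\subseteq B_r$. Proposition 2.1(a) gives $R_P=\{0\}$. Then each $K(z)$ is compact, so it contains an efficient point by Proposition 2.1(b). Thus $\mu(P^*)=\rho(P^*)\le r$. This yields (b) and (c), and also (d) since $E_{\rm pr}\subseteq E$.

Lemmas 3.2 and 4.1 give the last assertion and (b)⇒(a). Lemmas 3.3 and 4.1 give (c)⇒(a).

Assume (d), with $E_{\rm pr}\subseteq B_r$, and let
$$G\doteq\{q\in\operatorname{int}P^*:\operatorname{argmin}_Kh_q\ne\emptyset\}\neq\emptyset .$$
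For $q\in G$, the set $\operatorname{argmin}_Kh_q$ lies in $K_r$ and is stable under addition of $R_P$. Hence $R_P=\{0\}$. Passing to the limit along minimizers in $K_r$ shows that $G$ is closed in $\operatorname{int}P^*$.

To see that $G$ is open, take $q\in G$ and a minimizer $x_0$ of $h_q$. We have $h_q>h_q(x_0)$ on the compact set $\{x\in K:\|x\|=r+1\}$, and the same inequality holds for all $q'\in\operatorname{int}P^*$ near $q$. By convexity, $h_{q'}>h_{q'}(x_0)$ on $K\setminus B_{r+1}$, so $q'\in G$.

Therefore $G=\operatorname{int}P^*$. Lemma 3.1 gives $\mu(P^*)\le r$, and (b) follows. □

**Remark 4.3.** For $P=\mathbb R^m_+$ with $m\ge2$, the set $W$ consists of the weights with at most $\min\{n,m-1\}$ positive entries. In particular, for two objectives, $E$ is nonempty and bounded if, and only if, $R_P=\{0\}$ and both objectives attain their infima. For the Lorentz cone, $W\setminus\{0\}=\operatorname{extrd}P^*$, so only extreme directions have to be tested.

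The number $n$ cannot be lowered.

**Example 4.4.** Let $n\ge2$, $P=\mathbb R^{n+1}_+$ and $K=\{(u,t)\in\mathbb R^{n-1}\times\mathbb R:\|u\|\le1,\ t\ge0\}$. Take unit vectors $a_1,\dots,a_n\in\mathbb R^{n-1}$ with $\sum a_i=0$ and $\langle a_i,a_j\rangle=-1/(n-1)$ for $i\ne j$. Define
$$f_i(u,t)=\langle a_i,u\rangle+\tfrac1n\max\{\|u\|,e^{-t}\}\quad(i\le n),\qquad f_{n+1}(u,t)=t .$$
Then $R_P=\{0\}$. Let $q\in\mathbb R^{n+1}_+$ have $q_j=0$ for some $j\le n$, and put $\sigma=\sum_{i\le n}q_i$ and $a=\sum_{i\le n}q_ia_i$. Since $\|a\|\ge|\langle a_j,a\rangle|\ge\sigma/n$,
$$h_q(u,t)\ge(\sigma/n-\|a\|)\|u\|\ge\sigma/n-\|a\| .$$
Equality holds at $t=0$ for a suitable unit vector $u$. Thus $\mu(S_{n-1})\le1$, where $S$ is the canonical basis. However, $f_1+\dots+f_n=\max\{\|u\|,e^{-t}\}$ has no minimizer, so $E$ is unbounded.

The uniform bound on the minimizers cannot be replaced by their existence.

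**Example 4.5.** Let $g(x,y)=x^4/y^3$ for $y>0$ and $g(0,0)=0$; this is the closed perspective of $x^4$. Take $P=\mathbb R^3_+$, $F$ the identity, and the closed convex set
$$K=\{(x,y,z):-1\le x\le0,\ x^2\le y\le1,\ z\ge g(x,y)\}.$$
Here $K^\infty=\mathbb R_+(0,0,1)$ and $R_P=\{0\}$. Every $h_q$, $q\in\mathbb R^3_+$, attains its infimum: it is coercive on $K$ if $q_3>0$, and the projection of $K$ onto the first two coordinates is compact. Nevertheless, the points $(x,x^2,x^{-2})$, $-1\le x<0$, are efficient.

Notice that $K+L$ is closed for every subspace $L$. If $(0,0,1)\in L$, this follows from the compactness of that projection, and otherwise from $K^\infty\cap L=\{0\}$. So $K$ has no flat asymptote, and yet (2) fails.

## 5 Liftable data and the range of validity of the explicit criterion

**Definition 5.1.** Let $k\ge0$. A closed convex set $D\subseteq\mathbb R^n\times\mathbb R^k$ is *liftable* if for every subspace $L\subseteq\mathbb R^n$ and every $r>0$ there is $R>0$ such that
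$$(x,t)\in D,\ \ x\in B_r+L,\ \ \|t\|\le r\quad\Longrightarrow\quad\exists\,u\in(x+L)\cap B_R:\ (u,t)\in D. \tag{4}$$
An lsc convex function on $\mathbb R^n$ is *liftable* if its epigraph is liftable ($k=1$).

For a set $C\subseteq\mathbb R^n$ ($k=0$), the definition says that every bounded subset of a projection of $C$ is the projection of a bounded subset of $C$.

**Lemma 5.2.** (a) *If $D$ is liftable and $N\subseteq\mathbb R^n$ is a subspace, then $D_N\doteq D+(N\times\{0\})$ is closed and liftable.*

(b) *A finite intersection of liftable subsets of $\mathbb R^n\times\mathbb R^k$ is liftable.*

*Proof.* (a): Let $(x_j,t_j)\in D_N$ converge to $(x,t)$. By (4) with $L=N$, there is a bounded sequence $u_j\in x_j+N$ with $(u_j,t_j)\in D$. A cluster point $u$ satisfies $u\in x+N$ and $(u,t)\in D$. So $D_N$ is closed.

Now let $(x,t)\in D_N$ with $x\in b+L$, $b\in B_r$ and $\|t\|\le r$. Applying (4) to $D$ and $L+N$, we find $u\in(b+L+N)\cap B_R$ with $(u,t)\in D$. Write $u-b=l+w$ with $l\in L$, $w\in N$ and $\|l\|\le c\|u-b\|$, where $c$ depends only on $L$ and $N$. Then $b+l\in x+L$, $(b+l,t)\in D_N$, and $\|b+l\|\le r+c(R+r)$.

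(b): We prove (4) by induction on $\dim L$, for all intersections $D=D^1\cap\dots\cap D^s\ne\emptyset$ of liftable sets at once.

Suppose that no $v\in L\setminus\{0\}$ satisfies $(v,0)\in D^\infty$, as happens when $L=\{0\}$. Then $D\cap((B_r+L)\times B_r)$ is bounded, and we take $u=x$.

Otherwise, fix such a $v$, and put $N=\mathbb Rv$ and $L'=L\cap v^\perp$. Let $(x,t)$ be as in (4), and choose $x'\in(x+N)\cap(B_r+L')$. Then $(x',t)\in\bigcap_iD^i_N$. By (a) and the induction hypothesis, there is $w\in(x'+L')\cap B_{R_1}$ with $(w,t)\in D^i_N$ for all $i$. Applying (4) to each $D^i$ with the subspace $N$, we get points $u_i=w+\lambda_iv\in B_{R_2}$ with $(u_i,t)\in D^i$. The constants $R_1,R_2$ do not depend on $(x,t)$.

Let $u$ be the point $u_i$ with the largest $\lambda_i$. Since $(v,0)$ is a recession direction of every $D^i$, we have $(u,t)\in D$. Moreover, $u\in(x+L)\cap B_{R_2}$. □

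It follows that finite maxima of liftable functions are liftable, and that $g+\delta_C$ is liftable when $g$ and $C$ are. Directly from (4), level sets of liftable functions are liftable, and so is every lsc convex function with bounded level sets. The next lemma provides further examples.

**Lemma 5.3.** (a) *Let $g:\mathbb R^n\to\mathbb R$ be convex, and assume that $g^\infty(v)=0$ implies $g^\infty(-v)=0$. Then $g$ is liftable. In particular, convex polynomials are liftable, and so are the sets defined by finitely many convex polynomial inequalities.*

(b) *Let $K$ be liftable. Assume that $g$ is a polynomial which is convex and bounded from below on $K$, or that $g$ is real analytic and convex on $\mathbb R^n$ and attains its infimum on $K$. Then $g+\delta_K$ is liftable.*

*Proof.* Fix $L$ and $r$.

(a): Let $g(x)\le t$, $|t|\le r$ and $x\in b+L$ with $b\in B_r$. Suppose first that $g^\infty(v)<0$ for some $v\in L$. Then
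$$g(b+sv)\le\max_{B_r}g+s\,g^\infty(v)\le-r\le t$$
for an $s>0$ independent of $(x,t)$, and we take $u=b+sv$.

Otherwise, $N\doteq\{v\in L:g^\infty(v)\le0\}$ is a subspace along which $g$ is constant. Let $u$ be the orthogonal projection of $x$ onto $N^\perp$. Then $u\in x+L$ and $g(u)=g(x)$. Moreover, $u$ belongs to $\{g\le r\}\cap(B_r+L)\cap N^\perp$, a set whose asymptotic cone is $\{0\}$.

If $g$ is a convex polynomial and $g^\infty(v)=0$, then each polynomial $s\mapsto g(x+sv)$ is $o(s)$, hence constant. So the assumption holds.

(b): Let $N$ be the subspace of those $v\in L\cap\operatorname{span}(K-K)$ such that $g(x+sv)=g(x)$ for all $x\in\operatorname{aff}K$ and $s\in\mathbb R$. By Lemma 5.2(a), $K'\doteq K+N$ is closed. Also, $g$ is convex on $K'$ and $g(K')=g(K)$.

We claim that every recession direction $v\in L$ of $g+\delta_{K'}$ lies in $N$. Certainly $v\in\operatorname{span}(K-K)$. For $x\in K'$, the function $s\mapsto g(x+sv)$ is nonincreasing and bounded from below on $\mathbb R_+$.

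In the polynomial case this function is constant. Thus the polynomial $g(x+sv)-g(x)$ vanishes on $K'\times\mathbb R_+$, hence on $\operatorname{aff}K\times\mathbb R$.

In the analytic case, take for $x$ a minimizer. Then $g$ is constant on $x+\mathbb R_+v$, hence on $x+\mathbb Rv$. By convexity it is constant on every parallel line [16, Corollary 8.6.1]. The claim is proved.

Consequently, $\{y\in K'\cap(B_r+L)\cap N^\perp:g(y)\le r\}$ is contained in some ball $B_{r'}$. If $x\in K\cap(B_r+L)$ and $g(x)\le t\le r$, the projection of $x$ onto $N^\perp$ belongs to this set. So $x\in B_{r'}+N$. Since $K$ is liftable, there is $u\in K\cap(x+N)\cap B_R$, with $R$ independent of $x$. Finally, $g(u)=g(x)\le t$. □

For liftable data, assumption (1) can be replaced by a condition on each objective separately.

**Theorem 5.4.** *Let $P^*=\operatorname{cone}\{q_1,\dots,q_p\}$, and assume that each $f_i\doteq h_{q_i}$, extended by $+\infty$ outside $K$, is convex and liftable. The following statements are equivalent:*

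(a) *each $f_i$ is bounded from below on $K$;*

(b) *$\mu(P^*)<+\infty$;*

(c) *$E\ne\emptyset$ and (1) holds.*

*They imply $E^\infty=R_P$. In particular, $E$ is nonempty and bounded if, and only if, $R_P=\{0\}$ and each $f_i$ is bounded from below on $K$.*

*Proof.* For $\emptyset\ne I\subseteq\{1,\dots,p\}$, the set
$$D(I)\doteq\{(x,t)\in\mathbb R^n\times\mathbb R^I:f_i(x)\le t_i\ \ \forall i\in I\}$$
is liftable by Lemma 5.2(b).

(a)⇒(b): If (b) fails, Lemma 3.1 gives $z_k\in K$ with $\operatorname{dist}(0,K(z_k))\to+\infty$. By (a), after passing to a subsequence, there is an index set $I$ such that $(f_i(z_k))_k$ is bounded for $i\in I$ and tends to $+\infty$ for $i\notin I$.

Applying (4) to $D(I)$ with $L=\mathbb R^n$, we obtain a bounded sequence $u_k\in K$ with $f_i(u_k)\le f_i(z_k)$ for $i\in I$. If $I=\emptyset$, we take a constant sequence instead. By continuity, $F(u_k)$ is bounded. So for large $k$ the same inequalities hold for $i\notin I$. Then $u_k\in K(z_k)$, a contradiction.

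(b)⇒(c), together with $E^\infty=R_P$, is Lemma 4.1.

(c)⇒(a): Put $f=(f_1,\dots,f_p)$ and $U=f(K)+\mathbb R^p_+$. Since $\mathbb R^n\times U=D(\{1,\dots,p\})_{\mathbb R^n}$, Lemma 5.2(a) shows that the convex set $U$ is closed. Its set of componentwise minimal points is $f(E)\ne\emptyset$. Hence $U^\infty\cap(-\mathbb R^p_+)=\{0\}$, and every section $U\cap(t-\mathbb R^p_+)$ is compact. Therefore each point of $U$ lies above a point of $f(E)$. By (1), $f(E)$ is contained in a single section. So $U$ is bounded from below.

The last assertion follows from the equivalence of (a) and (b), Lemma 3.2 and Theorem 4.2. □

We now show that these assumptions cannot be relaxed. Below, "quadratic" means polynomial of degree at most two.

**Theorem 5.5.** *In* (a) *and* (b) *the ordering cone is the nonnegative orthant.*

(a) *$K$ is liftable if, and only if, (2) holds for every finite family of convex quadratic objectives on $K$.*

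(b) *Let $K$ be liftable, and let $f$ be continuous, convex and bounded from below on $K$. Then $f+\delta_K$ is liftable if, and only if, (2) holds for every problem obtained by adjoining finitely many convex quadratic objectives to $f$.*

(c) *A closed convex cone $P\subsetneq\mathbb R^m$ is polyhedral if, and only if, (2) holds for every convex problem with $K=\mathbb R_+$ and $F$ quadratic.*

*Proof.* The three "only if" parts follow from Lemmas 5.2 and 5.3(a) and Theorem 5.4.

(a) and (b): Let $K$ be arbitrary, and let $f$ be continuous, convex and bounded from below on $K$, with $f+\delta_K$ not liftable. For (a) we take $f=0$. There are $L$, $r$ and pairs $(x_k,t_k)$ with
$$x_k\in K\cap(B_r+L),\qquad |t_k|\le r,\qquad f(x_k)\le t_k,$$
such that the closed convex set $C_k\doteq\{u\in K\cap(x_k+L):f(u)\le t_k\}$ does not meet $B_k$. Replace $x_k$ by the point of least norm of $C_k$.

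Let $\Pi$ be the orthogonal projection onto $L^\perp$, and let $a_0,\dots,a_d\in L^\perp$ be the vertices of a simplex containing $B_r\cap L^\perp$. Consider the objectives
$$f(x),\quad\|\Pi x-a_0\|^2,\ \dots,\ \|\Pi x-a_d\|^2,\quad\|x\|^2 .$$
They are bounded from below, and the last one forces $R_P=\{0\}$.

Suppose that $u\in K$ is no worse than $x_k$ in every objective. Write $\Pi x_k=\sum\lambda_ja_j$ as a convex combination. This point is the unique minimizer of $w\mapsto\sum\lambda_j\|w-a_j\|^2$, so $\Pi u=\Pi x_k$. Then $u\in C_k$ and $\|u\|\le\|x_k\|$, whence $u=x_k$. Thus every $x_k$ is efficient. Since $\|x_k\|>k$, (2) fails.

(c): We first show that $P$ is polyhedral if $P+\mathbb Rp$ is closed for every $p\in P$. This is essentially due to Klee [12], and we include a proof by induction on $m-\dim l(P)$. The case $P=l(P)$ is trivial.

For $p\in P\setminus l(P)$, the closed cone $P_p\doteq P+\mathbb Rp$ has a larger lineality space than $P$. It inherits the hypothesis, because $P_p+\mathbb Rp_1=P+\mathbb R(p+p_1)$ for $p_1\in P$. So $P_p$ is generated by finitely many vectors $d_j$, and $p+\varepsilon d_j\in P$ for small $\varepsilon>0$. The convex hull of $0$ and the vectors $\varepsilon d_j$ is a neighborhood of $0$ in $P_p$. Hence $P$ and $P_p$ coincide on a small cube centered at $p$.

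Finitely many such cubes cover the unit vectors of $P\cap l(P)^\perp$. Thus $P$ is generated by $l(P)$ and finitely many polytopes, and it is polyhedral.

Now let $P$ be nonpolyhedral. Choose $p\in P$ and $w\in\overline{P+\mathbb Rp}\setminus(P+\mathbb Rp)$, and define
$$F(x)=x^2p+xw,\qquad x\in\mathbb R_+ .$$
Each $h_q$, $q\in P^*$, is convex. It is coercive if $\langle q,p\rangle>0$, and this occurs for some $q$ because $p\notin l(P)$. So $R_P=\{0\}$. If $\langle q,p\rangle=0$, then $\langle q,w\rangle\ge0$, and $0$ minimizes $h_q$. Thus the right-hand side of (2) holds.

On the other hand, for $0\le x'<x$,
$$F(x)-F(x')=(x-x')\big((x+x')p+w\big)\notin P .$$
Hence $K(x)\subseteq[x,+\infty)$ and $\mu(P^*)=\rho(P^*)=+\infty$. By Theorem 4.2, (2) fails. □

## 6 The polynomial, analytic and quadratic cases

Throughout this section, $P^*=\operatorname{cone}\{q_1,\dots,q_p\}$ and $h_{q_i}=g_i$ on $K$, where $g_i:\mathbb R^n\to\mathbb R$.

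**Corollary 6.1.** *Let $K$ be liftable; for instance, let it be defined by finitely many convex polynomial inequalities.*

(a) *If each $g_i$ is a polynomial convex on $K$, then $E$ is nonempty and bounded if, and only if, $R_P=\{0\}$ and each $g_i$ is bounded from below on $K$.*

(b) *If each $g_i$ is real analytic and convex on $\mathbb R^n$, then $E$ is nonempty and bounded if, and only if, $R_P=\{0\}$ and each $g_i$ attains its infimum on $K$.*

*Proof.* Necessity follows from Theorem 4.2. Sufficiency follows from Lemma 5.3(b) and Theorem 5.4. □

For $K=\mathbb R^n$ and squares of affine functions, (a) recovers the known boundedness of weighted least squares solutions, uniformly in the weights, for a matrix of full column rank [17].

On a polyhedron the criterion involves only asymptotic directions. For a convex polynomial $g_i$, put
$$b_i\doteq\nabla g_i(0),\qquad N_i\doteq\{v:\ x\mapsto\langle\nabla g_i(x),v\rangle\text{ is constant}\}.$$

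**Corollary 6.2.** *Let $K$ be a polyhedron, and let each $g_i$ be a polynomial convex on $\mathbb R^n$. Then $E$ is nonempty and bounded if, and only if,*
$$\langle b_i,v\rangle\ge0\quad\forall\,v\in K^\infty\cap N_i,\quad i=1,\dots,p, \tag{5}$$
$$K^\infty\cap\bigcap_{i=1}^p\big(N_i\cap b_i^\perp\big)=\{0\}. \tag{6}$$
*If the $g_i$ are given by lists of monomials and $K$ by linear inequalities, all with rational coefficients, these conditions can be tested in polynomial time.*

*Proof.* If $g_i^\infty(v)<+\infty$, each convex polynomial $s\mapsto g_i(x+sv)$ is affine with slope $g_i^\infty(v)$. Hence $g_i^\infty(v)=\langle b_i,v\rangle$ for $v\in N_i$, and $g_i^\infty(v)=+\infty$ otherwise.

So (5) is necessary for the $g_i$ to be bounded from below on $K$. Conversely, under (5), $g_i$ is constant along every recession direction it shares with the polyhedron $K$. It therefore attains its infimum on $K$ by [16, Theorem 27.3]. Under (5), the cone in (6) is $R_P$. The equivalence now follows from Corollary 6.1(a).

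The subspace $N_i$ is described by linear equations that are read off from the coefficients of $g_i$. Thus (5) and (6) are decided by $p+2n$ linear programs. □

**Remark 6.3.** Conditions (5) and (6) say that, for each $v\in K^\infty\setminus\{0\}$, all the numbers $g_i^\infty(v)$ are nonnegative and at least one is positive. For $P=\mathbb R^m_+$, the nonemptiness and compactness of $E_W$ requires all of them to be positive [4].

If $g_i(x)=x^\top A_ix+b_i^\top x+\alpha_i$ with $A_i$ symmetric positive semidefinite, then $N_i=\ker A_i$. The necessary condition of [6, Corollary 6.3(a)] is then $R_P=\{0\}$. Contrary to what [6, Remark 6.4] suggests, it does not ensure that $E$ is bounded: for $F(x)=(x,x^2)$ on $\mathbb R$ it holds, while $E=(-\infty,0]$. The missing condition is (5).

## 7 The semistrictly quasiconvex case

We now drop convexity. Let $S=\{q_1,\dots,q_p\}$ generate $P^*$, and put $f_i\doteq h_{q_i}$ and $f\doteq(f_1,\dots,f_p)$. Then $E$ is the Pareto set of $f$ on $K$. We assume that each $f_i$ is *semistrictly quasiconvex*: it is quasiconvex, and $f_i(y)<f_i(x)$ implies $f_i<f_i(x)$ on the open segment joining $x$ and $y$.

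We use the following theorem of Benoist [2]. *If $f_1,\dots,f_p$ are continuous and semistrictly quasiconvex on a nonempty compact convex subset of $\mathbb R^n$, then the image under $f$ of their Pareto set is connected.* Truncation arguments like the one below were used in [10] to study unbounded components of solution sets.

**Theorem 7.1.** *Under the assumptions of this section, the following assertions hold.*

(a) *If $E$ is nonempty and bounded, then $K(z)\cap E\ne\emptyset$ for all $z\in K$, and*
$$\rho(I)<+\infty\quad\forall\,I\subseteq S,\ 1\le|I|\le n. \tag{7}$$

(b) *If (7) holds, then $E\ne\emptyset$. If, in addition, $f$ is constant on no half-line contained in $K$, then $E$ is bounded.*

*Proof.* (a): Let $E\subseteq B_r$ and $R>r$. Let $E_R\supseteq E$ be the Pareto set of $f$ on $K_R$, and put $\Sigma\doteq\{x\in K:\|x\|=R\}$.

A point $x\in E_R$ with $\|x\|<R$ belongs to $E$. Indeed, if some $y\in K$ dominated $x$, so would the points of the segment from $x$ to $y$ that are close to $x$. Hence $f(E_R)$ is covered by the compact sets $f(K_r)$ and $f(\Sigma)$.

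No point of $f(E_R)$ lies in both sets. If such a point were $f(x)=f(x')$ with $x\in K_r$ and $x'\in\Sigma$, then $x\in E_R$, so $x\in E$. Therefore $x'\in E$, contradicting $E\subseteq B_r$.

Since $f(E_R)$ is connected and meets $f(K_r)$, it misses $f(\Sigma)$. Thus $E_R=E$. By compactness, $K(z)$ meets $E_R$ for every $z\in K_R$. As $R$ is arbitrary, the first assertion follows. It gives $\rho(S)\le r$, and hence (7).

(b): By (3), $r\doteq\rho(S)$ is finite. So every $K(z)$ meets $K_r$, and any minimizer of $\sum f_i$ on $K_r$ belongs to $E$.

Suppose that $x_k\in E$ and $\|x_k\|\to+\infty$. Choose $y_k\in K(x_k)\cap B_r$. The set $K(x_k)$ is convex, and $f$ is constant on it. Along a subsequence, $y_k\to y$ and $(x_k-y_k)/\|x_k-y_k\|\to v$. Then $y+\mathbb R_+v\subseteq K$, and by continuity $f$ is constant on this half-line. □

Thus (7) characterizes the nonemptiness and boundedness of $E$ whenever $f$ is constant on no half-line. This applies to the counterexample of [6, Remark 5.3], namely $f_1(x)=-f_2(x)=x/(1+|x|)$ on $\mathbb R$, where (7) fails. The extension is only partial, since the proviso on half-lines cannot be replaced by $R_P=\{0\}$.

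**Example 7.2.** Take $K=[-1,1]\times\mathbb R_+$, $P=\mathbb R^2_+$ and $f_1(x)=-f_2(x)=x_1/(1+x_2)$. Both functions are semistrictly quasiconvex, and $R_P=\{0\}$. Every value of $f$ is attained on $[-1,1]\times\{0\}$, so (7) holds. However, $E=K$.
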